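# Sample-optimal state tomography in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled measurements lower the number of copies needed to learn a $d$-dimensional quantum state to trace distance $\epsilon$ from $\Theta(d^3/\epsilon^2)$ to $\Theta(d^2/\epsilon^2)$. It has remained unclear whether they save any *time*. To our knowledge, no previous algorithm learns a general state with $d^{3-\Omega(1)}$ gates.

We show that for every constant $\tau$ above the matrix multiplication exponent $\omega\le 9/4$, a circuit with $\widetilde O(d^\tau/\epsilon^2)$ gates and polylogarithmic depth learns any state from the optimal $O(d^2/\epsilon^2)$ copies. For rank $r$ it uses $O(rd/\epsilon^2)$ copies and $\widetilde O(r^{\tau-1}d/\epsilon^2)$ gates. When $\epsilon\le d^{-1/2}$, a second circuit uses $\widetilde O(d^2/\epsilon^2)$ gates, which is optimal up to logarithms. Conversely, tomography with exponent below $\omega$ would approximate the product of two unitary matrices in less than matrix multiplication time.

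The algorithm avoids the Schur transform. It treats the copies as particles in an array of bosonic modes, in which a block holding $t$ particles behaves like a matrix of rank about $\sqrt t$. We compress such a block with polylogarithmically many matrix multiplications, and combine the compressions in a butterfly network.

## 1 Introduction

Learning a quantum state consumes two resources: copies of the state, and operations performed on them. In state tomography one must estimate a $d\times d$ density matrix $\rho$ to error $\epsilon$ in trace norm, and the first resource is well understood. The optimal number of copies is $\Theta(d^2/\epsilon^2)$ if they may be measured jointly [HHJ+16, OW16], and $\Theta(d^3/\epsilon^2)$ if they are measured one by one [KRT17, CHL+23]. Chen, Li and Liu [CLL24] connected these results by showing that, at high accuracy, measuring $t\le d^2$ copies at a time saves a factor of $\sqrt t$. Later work removed the restriction on accuracy [PSW25, KLMR26] and determined the dependence on rank [NZ26].

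This tradeoff sets a budget for the second resource. One measurement of $t$ copies does the work of $t^{3/2}$ single-copy measurements, so it shortens the computation only if it takes fewer than about $t^{3/2}$ gates. That budget is hard to meet. Optimal measurements are usually implemented with the Schur transform, and even its classical counterpart, RSK insertion, takes about $t^{3/2}$ steps on a random permutation. A sample-optimal algorithm with polynomially many gates was found only recently [PSTW25]. We know of no earlier algorithm, with any number of copies, that uses $d^{3-\Omega(1)}$ gates. We therefore ask:

> *Do entangled measurements make tomography faster, and by how much?*

**Our results.** Gate counts include all classical processing, and we assume no quantum random-access memory. The notation $\widetilde O$ hides factors polylogarithmic in $d/\epsilon$.

**Theorem 1.1** (informal upper bound, see Theorem 6.1). *Fix $\tau>\omega$. A state of rank at most $r$ can be learned to trace distance $\epsilon$ from $O(rd/\epsilon^2)$ copies by a circuit of polylogarithmic depth with $\widetilde O(r^{\tau-1}d/\epsilon^2)$ gates.*

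**Theorem 1.2** (informal bound at high accuracy, see Theorem 6.2). *If $\epsilon\le d^{-1/2}$, any state can be learned from $O(d^2/\epsilon^2)$ copies with $\widetilde O(d^2/\epsilon^2)$ gates.*

**Theorem 1.3** (informal lower bound, see Theorem 7.1). *If tomography in dimension $2d$ takes $T$ gates, then $\widetilde O(T+d^2)$ gates suffice to multiply two given $d\times d$ unitary matrices to relative error $O(\epsilon)$ in trace norm.*

The copy count in Theorem 1.1 is optimal up to a constant [SSW25]. With the recent bound $\omega\le 9/4$ [Ope26, Li26], general states take $\widetilde O(d^{2.251}/\epsilon^2)$ gates. Every single-copy protocol takes $\Omega(d^3/\epsilon^2)$ operations, so entanglement gives an unconditional polynomial speedup in total work. Strassen's algorithm already suffices for this conclusion.

Theorem 1.2 settles the gate complexity in its range up to logarithms, because a circuit must touch every copy that it uses. At constant accuracy, Theorem 1.3 explains why $\omega$ appears. It is a reduction rather than an unconditional lower bound, but we know of no classical or quantum algorithm for that multiplication problem with exponent below $\omega$.

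**Our techniques.** We place the $n$ copies in a $d\times n$ array of bosonic modes, with one particle in each column. Mixing columns loses no information about $\rho$. If we can gather the particles into about $r$ columns, then measuring each mode separately is sample-optimal. Two new ingredients make this fast.

The first is *enrichment*. We give a procedure that sends a constant fraction more than half of the particles of a block into half of its columns. A cascade of these procedures empties the other half.

The second is a *butterfly network*. A block of $t$ particles has a Young diagram with $O(\sqrt t)$ rows. In [CLL24] this estimate limits what $t$ copies can reveal. We use it to store such a block in a square of side $\widetilde O(\sqrt t)$, and we arrange the computation so that only such squares are ever multiplied.

### 1.1 Related work

The closest result is that of Pelecanos, Spilecki, Tang and Wright [PSTW25]. They apply the random purification channel of [TWZ25] and then learn a pure state, using $\mathrm{poly}(n)$ gates. Their guarantees also cover infidelity and small failure probability, which we do not pursue. Our column compression plays the role of their purification. The fact that the purifying dimension need only be the height of the Young diagram is their *quasi-purification*, and our final measurement is a version of Hayashi's [Hay98].

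For circuits implementing the Schur transform and Schur sampling, see [BCH06, Kro19, BBC+26]. Nearly time-optimal tomography was known for pure states [GGH+26].

Several tools are borrowed. Representations of the unitary group are implemented with discretized oscillators in [IJJS26], and the factorization of an oscillator's evolution into three quadratic phases is used in [JIS+25]. Gaussian pointers go back to von Neumann, and are used to measure noncommuting generators in [DLS02]. A related Fourier readout underlies tomography from state-preparation unitaries [ACGN23]. Our network is modeled on butterfly algorithms in numerical analysis [MB96, CDY09].

### 1.2 Discussion and open problems

**Intermediate accuracy.** Do $\widetilde O(d^2/\epsilon^2+d^\tau)$ gates suffice for every $\epsilon$?

**Small batches.** Can the whole tradeoff of [CLL24] be attained with $\widetilde O(t^{\tau/2})$ gates per batch? Our final readout expands all $d$ rows, which is too expensive when $t\ll d^2$.

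**Practical circuits.** Our constants are very large, and we use arbitrary connectivity and many ancillas. It would be useful to know how much of the speedup survives on a two-dimensional grid.

## 2 Technical overview

### 2.1 Basic setup

Circuits consist of arbitrary one- and two-qubit gates. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. By padding, we take $d=2^D\ge2$, $n=2^N$ and $r$ to be powers of two. We assume that $n\ge rd$ and that $n$ exceeds a large constant.

Fix $\tau>\omega$. Two $a\times a$ matrices with $O(\log n)$-bit entries can be multiplied by a Boolean circuit of size $\widetilde O(a^\tau)$ and polylogarithmic depth. Indeed, $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [BCS97], so one may clear denominators in a fixed bilinear algorithm and recurse. We run classical circuits reversibly by computing and uncomputing.

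### 2.2 Key technical tools

We store each mode by its position on a fine grid. An array of modes is then a superposition of real matrices, and mixing its rows or columns costs a few matrix multiplications, however many particles it holds.

To enrich a block, we couple it to a Gaussian Hermitian matrix $X$. The momentum $P$ conjugate to $X$ drifts in the direction of the block's one-particle density matrix, which is the matrix called $G_1$ in [CLL24]. We then rotate the block toward the positive eigenspaces of $P$. A few heavily occupied directions may dominate $P$, so we clip its eigenvalues. Lemma 4.2 shows that clipping preserves a constant advantage for every Young diagram of small height.

### 2.3 Learning algorithm

We merge groups of columns along a binary tree. Compressing the columns of a group is cheap only after its rows have been compressed. Unfortunately, two groups that we wish to merge have had their rows compressed in different ways.

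We reconcile them by undoing both row compressions down a binary tree, and building a common one on the way back up. As a block splits into smaller sets of rows, we temporarily compress the columns of each part. These temporary operations commute with everything done beneath them, so they can be undone exactly. A level with $t$ particles per block costs $\widetilde O((n/t)\min(r,\sqrt t)^\tau)\le\widetilde O(nr^{\tau-2})$.

### 2.4 Lower bound

A matrix product is an off-diagonal block of a Gram matrix. Many copies of the corresponding mixed state can be prepared at polylogarithmic cost per copy, and tomography then recovers the product.

## 3 Representation theory basics

A *mode* is a copy of $L^2(\mathbb R)$, with position $x$ and momentum $p$. The Hermite function $h_m$ is its state with $m$ particles, and $h_0$ is its *empty* state. For finite sets $A$ of rows and $B$ of columns, the *block* $A\times B$ has one mode per pair. Its Hilbert space is $\bigoplus_t\mathrm{Sym}^t(\mathbb C^A\otimes\mathbb C^B)$.

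A unitary $g$ on $\mathbb C^A$ acts as the *row rotation* $\Gamma(g)=\bigoplus_t(g\otimes I)^{\otimes t}$. This acts on each column separately and fixes empty columns. Define $J(T)$ by $\Gamma(e^{iuT})=e^{iuJ(T)}$. For a projector $Q$, the operator $J(Q)$ counts the particles in its range. Column rotations are defined symmetrically. On a single mode, $\Gamma(-i)$ is the Fourier transform.

**Fact 3.1** (Howe duality and branching [GW09]). *The block decomposes as $\bigoplus_\lambda V_\lambda^A\otimes V_\lambda^B$, over partitions with at most $\min(|A|,|B|)$ parts. Row and column rotations act on the two factors by the irreducible representations indexed by $\lambda$. For $A'\subseteq A$, the restriction of $V^A_\lambda$ contains $V_\mu^{A'}$ only if $\mu\subseteq\lambda$.*

We call the observable $\lambda$ the *shape* of the block, and its number of parts the *height*. Either action determines the shape, so adding empty rows or columns does not change it. If a block has height at most $\ell$, so does every sub-block.

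**Definition 3.2.** A *row program* is a unitary circuit made of gates on private ancillas and row rotations controlled by those ancillas. The ancillas are qubits and *pointer* modes. Column programs are defined symmetrically.

We use the following properties and their transposes.

- **(P1)** A row program and a column program on the same block commute. Both commute with its shape.
- **(P2)** A row program on $A'\times B$ is also one on $A\times B$ whenever $A'\subseteq A$.
- **(P3)** If the columns outside $B'$ are empty, a row program may be run on $A\times B'$ alone.

A row program can record the number of particles in any set of rows, if there are at most $n$. It performs phase estimation on $\Gamma(e^{i\pi Q/n})$, where $Q$ projects onto those rows. This is exact because $2n$ is a power of two.

### 3.1 Shapes of the input

Identify the basis state $|i\rangle$ of the $j$th copy with one particle in mode $(i,j)$. This turns $\rho^{\otimes n}$ into a state $\phi_{\rm in}$ of the block $[d]\times[n]$. We purify it so that we can use vector notation. Call $\rho$ *flat* if $\rho_{ii}\le 2(D+7)/d$ for all $i$.

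For $0\le k\le N$ and $0\le j\le\min(k,D)$, a *node of level $(j,k)$* is a block $R\times C$, where $R\subseteq[d]$ and $C\subseteq[n]$ are dyadic intervals of lengths $2^{D-j}$ and $2^k$. Let $L$ be the least power of two that is at least $100N$, and set

$$\ell_{j,k}=L\min\big(r,\ 2^{D-j},\ 2^{\lceil (k-j)/2\rceil}\big).$$

**Lemma 3.3.** *Let $\rho$ be flat and have rank at most $r$. In $\phi_{\rm in}$, a node of level $(j,k)$ has height at most $\ell_{j,k}$, except with probability $n^{-100}$. If $j=k$, it has fewer than $L$ particles, except with probability $n^{-100}$.*

*Proof.* Measure which copies in $C$ lie in $R$. This commutes with the node's row rotations. Their number $t$ is binomial with mean $m\le2(D+7)2^{k-j}$. Given the outcome, the shape is distributed as in weak Schur sampling on $t$ copies of the normalized restriction of $\rho$ to $R$. Its height is therefore at most $\min(r,|R|)$.

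By the RSK correspondence (see [OW16]), the height is distributed as the length of the longest strictly decreasing subsequence of an i.i.d. word of length $t$. A union bound gives

$$\Pr[\text{height}\ge q]\le \frac{1}{q!}\,\mathbb E\binom tq\le\frac{m^q}{q!^2}\le\Big(\frac{e^2m}{q^2}\Big)^q.$$

For $q=L2^{\lceil(k-j)/2\rceil}$ this is at most $2^{-L}$. If $j=k$, then $\Pr[t\ge L]\le(em/L)^L\le2^{-L}$. ∎

### 3.2 Removing a box

Let $\{T_\alpha\}$ be an orthonormal basis of the Hermitian $a\times a$ matrices. Let $V=V_\mu^{[a]}$, where $\mu$ is a partition of $t$ with at most $\ell\le a/2$ parts. On $\mathbb C^a\otimes V$, write $\operatorname{Tr}=\operatorname{tr}/\dim V$ and

$$\mathbf J=\sum_\alpha T_\alpha^{\mathsf T}\otimes J(T_\alpha).$$

**Lemma 3.4.** *Let $\kappa=\max(a/2,\,t/(2\ell))$. Let $\mathbf\Pi$ project onto the eigenspaces of $\mathbf J$ with eigenvalue at least $\kappa$, and put $t_*=\operatorname{Tr}(\mathbf\Pi\mathbf J)$. Then $t_*\ge t/2$ and $\kappa\operatorname{Tr}\mathbf\Pi\le t_*$.*

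*Proof.* Under $\bar g\otimes\Gamma(g)$, Pieri's rule decomposes $\mathbb C^a\otimes V$ into the representations with nonincreasing highest weights $\mu-e_i$. Only $i\le\ell$ and $i=a$ can occur.

The quadratic Casimir of weight $\lambda$ is $\sum_i\lambda_i(\lambda_i+a+1-2i)$. Expanding the Casimir $\sum_\alpha(J(T_\alpha)-T_\alpha^{\mathsf T})^2$ shows that $\mathbf J=\mu_i+a-i$ on the $i$th summand. This is zero for $i=a$ and at least $a/2$ otherwise. By Weyl's dimension formula,

$$\frac{\dim V_{\mu-e_a}}{\dim V_\mu}=\prod_{j<a}\frac{\mu_j+a-j+1}{\mu_j+a-j}\ge\prod_{j=\ell+1}^{a-1}\frac{a-j+1}{a-j}=a-\ell .$$

So the support projector of $\mathbf J$ has $\operatorname{Tr}$ at most $\ell$. Also $\operatorname{Tr}\mathbf J=t$. If $\kappa=a/2$, then $t_*=t$. Otherwise $t-t_*\le\kappa\ell=t/2$. The second claim follows from $\kappa\mathbf\Pi\preceq\mathbf\Pi\mathbf J$. ∎

### 3.3 Simulating modes with qubits

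**Definition 3.5.** A *mode circuit* acts on qubits, data modes and pointer modes. All modes start empty. Its gates are as follows.

1. A qubit gate, or the Fourier transform of one mode, at cost 1.
2. A *transfer*, at cost 1. It exchanges the particle number of a data mode with a register holding a value in $\{0,\dots,L-1\}$, and acts trivially if the mode has $L$ or more particles.
3. A rotation $\Gamma(g)$ of an $a\times b$ block of data modes, with $g\in U(a)$, or the transposed operation, at cost $(a+b)a^{\tau-1}$.

In the third case $g$ may depend on qubits and on pointer positions. It must be $\mathrm{poly}(n)$-Lipschitz in the positions. On $O(\log n)$-bit inputs it must be computable to any inverse-polynomial accuracy in size $\widetilde O(a^\tau)$ and polylogarithmic depth.

**Lemma 3.6.** *Consider a mode circuit of cost $T\le\mathrm{poly}(n)$ and polylogarithmic depth, followed by position measurements. A qubit circuit with $\widetilde O(T)$ gates and polylogarithmic depth samples the outcomes, rounded to any desired inverse-polynomial precision, within total variation distance $1/n$.*

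*Proof.* **Rotations.** Write $g=g_1+ig_2$ with $g_1,g_2$ real, and put

$$O=\begin{pmatrix}g_1&-g_2\\ g_2&g_1\end{pmatrix},\qquad S=\begin{pmatrix}0&O^{\mathsf T}\\ O&0\end{pmatrix}.$$

The orthogonal matrix $O$ is conjugate to $g\oplus\bar g$ by $2\times2$ Hadamard matrices and phases $\pm i$. The matrix $S$ is $O\oplus O^{\mathsf T}$ followed by a swap. Using empty workspace, it thus suffices to implement $\Gamma(S)$ for traceless real symmetric $S$ with $S^2=I$. This class includes the Hadamard matrix.

Let $Y$ and $Y'$ be the matrices of positions and momenta. Diagonalize $S$ and use the one-mode identity $e^{\pm ix^2/2}e^{\pm ip^2/2}e^{\pm ix^2/2}=e^{\pm i\pi(x^2+p^2)/4}$ to get

$$\Gamma(iS)=e^{i\operatorname{tr}(Y^{\mathsf T}SY)/2}\,e^{i\operatorname{tr}(Y'^{\mathsf T}SY')/2}\,e^{i\operatorname{tr}(Y^{\mathsf T}SY)/2}.\tag{1}$$

Rotations therefore reduce to Fourier transforms and phases $e^{i\varphi(z)}$, where $z$ lists all positions. Fast multiplication evaluates $\varphi$ within the assigned cost, up to logarithms, and $|\nabla\varphi|\le\mathrm{poly}(n)(1+|z|^2)$.

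**Energy.** Let $\|\psi\|_E^2=\langle\psi|1+\sum(x^2+p^2)|\psi\rangle$, summed over all modes. This stays polynomial throughout. Between the original gates there are only $\mathrm{poly}(n)$ data particles. A rotation leaves the pointer positions unchanged, and adds at most $\mathrm{poly}(n)$ to the norm of the gradient in those positions. Fourier transforms preserve $\|\cdot\|_E$.

Partway through (1), the data positions and momenta have undergone a bounded linear change. Differentiating a factor in a pointer position inserts a quadratic polynomial in them with polynomially bounded coefficients. So the energy is polynomial at these points too.

**The grid.** Choose an inverse-polynomial $\Delta$ such that $M=2\pi/\Delta^2$ is a power of two. Let the isometry $\iota$ send $|m\rangle$, for $-M/2\le m<M/2$, to the normalized indicator of the cell of width $\Delta$ centered at $m\Delta$. For one mode, Poincaré's inequality on cells and Chebyshev's inequality outside them give $\|\psi-\iota\iota^\dagger\psi\|=O(\Delta)\|\psi\|_E$.

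For each gate $G$ we give a qubit circuit $\widetilde G$ with

$$\|\widetilde G\iota^\dagger\psi-\iota^\dagger G\psi\|\le\mathrm{poly}(n)\sqrt\Delta\,\|\psi\|_E.\tag{2}$$

For a phase, evaluate $\varphi$ at the center of each cell. The gradient bound and $|e^{iu}-e^{iv}|^2\le2|u-v|$ give (2).

For a Fourier transform, use the discrete Fourier transform. Put $u=\iota^\dagger\psi$ and $\zeta(p)=\sqrt{\Delta/2\pi}\sum_mu_me^{-im\Delta p}$. The cells cover one period of $\zeta$, and $\iota\,\mathrm{DFT}\,u$ samples $\zeta$ at their centers. On this period the two differ by at most $\Delta\|\zeta'\|=O(\Delta)\|\psi\|_E$.

The continuous transform of $\iota u$ is $\zeta(p)\operatorname{sinc}(\Delta p/2)$. On the period, $1/\operatorname{sinc}(\Delta p/2)$ is bounded and equals $1+O(\Delta|p|)$. Hence $\zeta$ is within $O(\Delta)\|\psi\|_E$ of the transform of $\psi$ there, which gives (2). These one-mode estimates are operator inequalities, so they hold in the presence of other modes.

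A transfer is the product of the reflections in the states $(h_m\otimes|m'\rangle-h_{m'}\otimes|m\rangle)/\sqrt2$, for $m<m'<L$. The signs of $h_m$ and the integrals of $h_m^2$ are computable in polylogarithmic time. So [GR02] prepares these states, and also $h_0$, to error $\mathrm{poly}(L)\Delta$ with polylogarithmically many gates.

Sum (2) over the circuit and take $\Delta$ small enough. ∎

We need one more standard circuit.

**Fact 3.7** (parallel lookup [BBG+13]). *Suppose a register holds a table of $m$ words of polylogarithmic length. Then $n$ coherent lookups can be made simultaneously, with $\widetilde O(n+m)$ gates and polylogarithmic depth.*

## 4 Compressing blocks of small height

This section proves the following theorem. Put $c=10^{-10}$ and $\theta=(1-2c)/(1+2c)$.

**Theorem 4.1.** *Let $\ell\le\mathrm{poly}(n)$ be a power of two. There is a row program on $64\ell m$ rows with the following property. If the input has at most $n$ particles and height at most $\ell$, then for each $i\le m$ the output has, in expectation, at most $2n\theta^i$ particles outside the first $64\ell i$ rows. On $b$ columns the program has cost $\widetilde O(m^2(\ell+b)\ell^{\tau-1})$ and depth $\widetilde O(m)$.*

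The program repeats one step on $a=128\ell$ rows. The step uses $a^2$ fresh pointers. We rescale their canonical coordinates so that initially $\operatorname{Var}x_\alpha=1/(4a)$ and $\operatorname{Var}p_\alpha=a$. Write $X=\sum x_\alpha T_\alpha$ and $P=\sum p_\alpha T_\alpha$.

> **Algorithm 1: Enrichment**
>
> 1. Record the number $t$ of particles. Set $\kappa=\max(a/2,t/(2\ell))$ and $K=1000\kappa$.
> 2. Choose $u$ uniformly from $\{1,\dots,n^2\}/n^2$ and apply $\Gamma(e^{iuX})$.
> 3. Fourier transform the pointers, making $P$ available as a control. Let $f(p)=\max(-K,\min(p,K))$ and $F=f(P)/K$.
> 4. Choose a uniformly random signed Pauli matrix $S\ne\pm I$ and put $Q=(I+S)/2$. Apply $\Gamma(W_Se^{\eta[Q,F]})$, where $\eta=10^{-5}$ and $W_S$ is a Clifford unitary taking the range of $Q$ to the first $a/2$ rows.

Random choices are held in uniform superposition, so this is a row program. We may analyze it as if $t,u,P,S$ were measured, since once obtained they serve only as controls.

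The rotations satisfy Definition 3.5. They are Lipschitz, and the exponentials are computed by Taylor series and repeated squaring. Also $f(P)=\frac12(|P+K|-|P-K|)$. To compute $|M|=M\operatorname{sign}(M)$ to inverse-polynomial accuracy, scale $M$ to norm at most one and run $O(\log n)$ iterations of $Y\mapsto(3Y-Y^3)/2$. Each iteration amplifies rounding errors by at most a constant, so $O(\log n)$ bits suffice.

### 4.1 The clipped pointer finds the particles

Condition on $t,u,P$ after step 3. Let $v$ be the one-particle density matrix of the block, defined by $\operatorname{tr}(Tv)=\langle J(T)\rangle$. It is positive semidefinite and has trace $t$.

**Lemma 4.2.** *If the input has height at most $\ell$ and at most $n$ particles, then*

$$\mathbb E\Big[\operatorname{tr}(Fv)-\frac ta\operatorname{tr}F\Big]\ge5\cdot10^{-5}\,\mathbb E\,t .$$

*Proof.* The left side is the expectation of an observable in the algebra generated by row rotations. The pointer state is invariant under conjugation and $F$ is covariant, so this observable commutes with row rotations. By Schur's lemma it is a scalar on each shape. We may therefore assume that the input is maximally mixed on $V=V_\mu$, where $\mu$ is a partition of $t\ge1$.

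Let $\langle\cdot\rangle$ denote expectation in the initial state of $V$ and the pointers. Let $\mathbb E_u$ denote expectation over the outcome $P$ after applying $U_u=\exp(iu\sum x_\alpha J(T_\alpha))$. For now, take $u$ uniform on $[0,1]$.

**Step 1: the drift of the pointer.** The wavefunction is Schwartz, and $i[\psi(p),x_\alpha]=\partial_\alpha\psi$ for functions $\psi$ of the momenta. Hence, for continuously differentiable Lipschitz $\varphi:\mathbb R\to\mathbb R$,

$$\frac{d}{du}\mathbb E_u\operatorname{tr}\varphi(P)=\mathbb E_u\operatorname{tr}(\varphi'(P)v).\tag{3}$$

By smoothing, $|\mathbb E_u\operatorname{tr}\varphi(P)-\mathbb E_0\operatorname{tr}\varphi(P)|\le t$ for every 1-Lipschitz $\varphi$. Taking $\varphi=f$ gives

$$\frac ta\,\mathbb E_u\operatorname{tr}F\le\frac{t^2}{aK}\le\frac{\kappa t}{64K}.\tag{4}$$

Let $\nu$ count the eigenvalues of $P$ outside $(-K,K)$, so that $\nu\le\frac2K\operatorname{tr}(|P|-K/2)_+$. At $u=0$ the matrix $P$ is a GUE matrix, with $\Pr[\|P\|>2a+s]\le2e^{-s^2/(2a)}$. Since $K/2\ge250a$, we have $\mathbb E_0\operatorname{tr}(|P|-K/2)_+\le1$. Therefore

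$$\mathbb E_1\nu\le 4t/K.\tag{5}$$

Now let $h(p)=f(p)^2/(2K)+|p-f(p)|$. Then $h'=f/K$ and $h(p)\le p^2/(2K)$. As $\mathbb E_0\operatorname{tr}P^2=a^3$, equation (3) gives

$$\int_0^1\mathbb E_u\operatorname{tr}(Fv)\,du\ \ge\ \frac{\mathbb E_1\operatorname{tr}f(P)^2-a^3}{2K}+\mathbb E_1\|P-f(P)\|_1.\tag{6}$$

We bound $\mathbb E_1\operatorname{tr}f(P)^2$ from below by correlating $f(P)$ with two families of operators. Write $\varphi_\alpha=U_1^\dagger\operatorname{tr}(T_\alpha\varphi(P))U_1$.

**Step 2: correlation with the initial momentum.** The initial pointer state $\xi$ satisfies $p_\alpha\xi=2ia\,x_\alpha\xi$, and $x_\alpha$ commutes with $U_1$. Thus $\operatorname{Re}\langle f_\alpha p_\alpha\rangle=a\langle i[f_\alpha,x_\alpha]\rangle$. Summing over $\alpha$ gives $a$ times the expected divergence of the map $P\mapsto f(P)$.

This divergence is the sum of the $a^2$ divided differences of $f$ at pairs of eigenvalues. All are nonnegative, and at least $(a-\nu)^2$ equal one. So

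$$\sum_\alpha\operatorname{Re}\langle f_\alpha p_\alpha\rangle\ge a^3-2a^2\,\mathbb E_1\nu.\tag{7}$$

**Step 3: correlation with the particles.** Expand the projector of Lemma 3.4 as $\mathbf\Pi=\sum T_\alpha^{\mathsf T}\otimes\Pi_\alpha$, with $\Pi_\alpha$ Hermitian. Then $\sum\langle\Pi_\alpha^2\rangle=\operatorname{Tr}\mathbf\Pi$ and $\sum\langle\Pi_\alpha J(T_\alpha)\rangle=t_*$.

Let $M(dP)$ be the POVM on $V$ for the outcome at $u=1$, and define

$$\mathcal L(\varphi)=\sum_\alpha\langle\Pi_\alpha\varphi_\alpha\rangle=\int\operatorname{Tr}\big[\mathbf\Pi\,(\varphi(P)^{\mathsf T}\otimes M(dP))\big].$$

The second expression shows that $\mathcal L(\varphi)$ is real and that $|\mathcal L(\varphi)|\le\mathbb E_1\|\varphi(P)\|_1$. To evaluate it on the identity function, use

$$U_1^\dagger p_\alpha U_1=p_\alpha+\int_0^1J(e^{-iuX}T_\alpha e^{iuX})\,du.\tag{8}$$

By unitary invariance,

$$\mathbb E\,e^{-iuX}Te^{iuX}=\gamma_uT+(1-\gamma_u)\frac{\operatorname{tr}T}{a}I,\qquad\gamma_u=\frac{\mathbb E|\operatorname{tr}e^{iuX}|^2-1}{a^2-1}.$$

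Since $\mathbb EX^2=I/4$, we have $\mathbb E\operatorname{tr}\cos(uX)\ge7a/8$, and so $3/4\le\gamma_u\le1$. The multiple of the identity contributes $(1-\gamma_u)(t/a)\operatorname{Tr}\mathbf\Pi\ge0$. Hence $\mathcal L(\mathrm{id})\ge3t_*/4$, and

$$\mathcal L(f)\ge\tfrac34t_*-\mathbb E_1\|P-f(P)\|_1.\tag{9}$$

**Step 4: completing the square.** Expand $\sum_\alpha\langle(f_\alpha-p_\alpha-\kappa\Pi_\alpha)^2\rangle\ge0$, noting that $\langle p_\alpha\Pi_\alpha\rangle=0$. By (7), (9) and $\kappa^2\operatorname{Tr}\mathbf\Pi\le\kappa t_*$,

$$\mathbb E_1\operatorname{tr}f(P)^2\ge a^3-4a^2\,\mathbb E_1\nu+\tfrac12\kappa t_*-2\kappa\,\mathbb E_1\|P-f(P)\|_1 .$$

Substitute this into (6). The trace norm term gets the nonnegative coefficient $1-\kappa/K$ and can be dropped. Using (4), (5), $t_*\ge t/2$ and $a\le2\kappa$, the quantity in the lemma is at least

$$\frac{\kappa t}{K}\Big(\frac18-\frac{32}{1000}-\frac1{64}\Big)>7\cdot10^{-5}\,t .$$

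Finally, the integrand is the expectation of an observable of norm at most $2t$, in a state that moves with speed $O(t)$ as $u$ varies. Restricting $u$ to the grid changes the average by $O(t^2/n^2)=O(t/n)$. ∎

**Corollary 4.3.** *Under the same assumptions, Algorithm 1 leaves at least $(\frac12+c)\,\mathbb E t$ particles in the first $a/2$ rows in expectation.*

*Proof.* The expected number is $\mathbb E\operatorname{tr}(e^{-\eta[Q,F]}Qe^{\eta[Q,F]}v)$. As $\|[Q,F]\|\le1$, Taylor's theorem shows that the conjugated projector is within $\eta^2$ in operator norm of

$$Q+\eta[Q,[Q,F]]=Q+\tfrac\eta2(F-SFS).$$

Averaging this over $S$ gives $\frac12I+\frac\eta2\frac{a^2}{a^2-1}\big(F-\frac{\operatorname{tr}F}{a}I\big)$. By Lemma 4.2, the expected number is at least $(\frac12+2.5\cdot10^{-10}-10^{-10})\,\mathbb Et$. ∎

### 4.2 Proof of Theorem 4.1

Divide the rows into $m$ groups of size $64\ell$. A *sweep* runs Algorithm 1 on groups $i,i+1$ for all odd $i$, and then for all even $i$. The whole block keeps height at most $\ell$ by (P1) and (P2). So does each pair of groups, and Corollary 4.3 always applies.

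Let $y_i$ be the expected number of particles beyond group $i$, so that $y_0\le n$ and $y_m=0$. Enriching groups $i,i+1$ changes only $y_i$, and its new value is at most

$$(\tfrac12-c)\,y_{i-1}+(\tfrac12+c)\,y_{i+1}.$$

This averaging fixes the sequence $n\theta^i$ and multiplies the sequence $\theta^{i/2}$ by $\sqrt{1-4c^2}$. Each sweep therefore multiplies $\max_i\theta^{-i/2}(y_i-n\theta^i)_+$ by at most $\sqrt{1-4c^2}$.

The maximum is initially at most $n\theta^{-m/2}$. After $O(m)$ sweeps it is at most $n\theta^{m/2}$, and then $y_i\le2n\theta^i$. There are $O(m^2)$ enrichments, which gives the stated cost. ∎

Fix a power of two $\Lambda=O(\log n)$ with $2n\theta^{\Lambda/64}\le n^{-100}$. A *compressor with parameter $\ell$* takes at most $2\Lambda\ell$ rows, pads them with fresh rows to exactly $2\Lambda\ell$, and applies Theorem 4.1. Its *output* is the first $\Lambda\ell$ of these rows. On inputs of height at most $\ell$, all particles end in the output, except with probability $n^{-100}$. Column compressors are defined symmetrically.

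## 5 Reducing to small blocks via a butterfly network

For the analysis, attach a supply of empty rows to each original row, and of empty columns to each original column. An interval $R$ or $C$ now includes the lines attached to its elements. The circuit stores only the modes that its gates touch.

**Theorem 5.1.** *There are a column program $\mathsf C$ on the whole array, a set $B$ of $\Lambda Lr$ columns, and a mode circuit of cost $\widetilde O(nr^{\tau-2})$ and polylogarithmic depth, such that the following holds for every flat $\rho$ of rank at most $r$. Given $\rho^{\otimes n}$, the circuit prepares $\mathsf C\phi_{\rm in}$ to error $n^{-10}$. In this state all particles lie in $[d]\times B$, except with probability $n^{-10}$.*

### 5.1 Construction of the network

Write $R_0,R_1$ for the halves of an interval $R$, and $R^+$ for its parent. To each node $R\times C$ of level $(j,k)$ we assign a row program on that node and a set $A_{R,C}\subseteq R$.

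- If $j=D$, the program is the identity, and $A_{R,C}$ is the single original row of $R$.
- If $j=k<D$, the program *packs*, and $A_{R,C}$ consists of $L$ fresh rows. The program writes the sorted list of the node's occupied original rows into a register, keeping at most $L$ entries. It then swaps the $i$th listed row with the $i$th row of $A_{R,C}$. This is a row program, since row occupations can be computed and uncomputed. We will never run it literally.
- Otherwise, the program is a compressor with parameter $\ell_{j,k}$ and input $A_{R_0,C}\cup A_{R_1,C}$. Its output is $A_{R,C}$.

We also assign a column program on the node and a set $B_{R,C}\subseteq C$.

- If $j=k=0$, the program is the identity, and $B_{R,C}$ is the original column.
- If $j=0<k$, it is a compressor with parameter $\ell_{0,k}$ and input $B_{R,C_0}\cup B_{R,C_1}$. Its output is $B_{R,C}$.
- If $j>0$, it is a compressor with parameter $\ell_{j,k}$ and input $B_{R^+,C}$. Its output is $B_{R,C}$.

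All inputs have admissible size, because

$$\ell_{j+1,k}\le\ell_{j,k}\le2\ell_{j+1,k},\qquad\ell_{j,k-1}\le\ell_{j,k}\le2\ell_{j,k-1}.\tag{10}$$

Let $\mathsf{Row}_{j,k}$ and $\mathsf{Col}_{j,k}$ be the products of these programs over all nodes of level $(j,k)$. Define

$$\mathsf R_{j,k}=\mathsf{Row}_{j,k}\mathsf{Row}_{j+1,k}\cdots\mathsf{Row}_{\min(k,D),k},$$

$$\phi_{0,k}=\mathsf{Col}_{0,k}\cdots\mathsf{Col}_{0,1}\phi_{\rm in},\qquad\phi_{j,k}=\mathsf{Col}_{j,k}\cdots\mathsf{Col}_{1,k}\phi_{0,k}.$$

We take $\mathsf C\phi_{\rm in}=\phi_{0,N}$ and $B=B_{[d],[n]}$. Since $n\ge r^2$, this set has $\Lambda Lr$ columns.

> **Algorithm 2: The butterfly**
>
> 1. Prepare $\mathsf R_{0,0}\phi_{\rm in}$.
> 2. For $k=0,\dots,N-1$, with $m=\min(k,D)$:
>    - (a) For $j=1,\dots,m$, apply $\mathsf{Row}_{j-1,k}^\dagger$ and then $\mathsf{Col}_{j,k}$.
>    - (b) If $k<D$, apply the *repacking* $\mathsf{Row}_{k+1,k+1}\mathsf{Row}_{k,k}^\dagger$ and then $\mathsf{Row}_{k,k+1}$.
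>    - (c) For $j=m,\dots,1$, apply $\mathsf{Col}_{j,k}^\dagger$ and then $\mathsf{Row}_{j-1,k+1}$.
>    - (d) Apply $\mathsf{Col}_{0,k+1}$.
> 3. For $j=0,\dots,D-1$, apply $\mathsf{Row}_{j,N}^\dagger$.

The inverse of a program uses the same ancillas as the program.

**Lemma 5.2.** *Algorithm 2 ends in $\phi_{0,N}$. Between the listed operations, its state has the form $\mathsf R_{j',k'}\phi_{j,k}$ with $j'\ge j$ and $k'\in\{k,k+1\}$.*

*Proof.* By (P1) and (P2), $\mathsf{Col}_{j,k}$ commutes with both $\mathsf R_{j,k}$ and $\mathsf R_{j,k+1}$. Suppose that iteration $k$ starts in $\mathsf R_{0,k}\phi_{0,k}$. Each pass through (a) acts as

$$\mathsf R_{j-1,k}\phi_{j-1,k}\ \mapsto\ \mathsf R_{j,k}\phi_{j-1,k}\ \mapsto\ \mathsf R_{j,k}\phi_{j,k}.$$

After (b) the state is $\mathsf R_{m,k+1}\phi_{m,k}$. This holds also when $k\ge D$, because then $\mathsf R_{D,k}=\mathsf R_{D,k+1}=I$. Each pass through (c) acts as

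$$\mathsf R_{j,k+1}\phi_{j,k}\ \mapsto\ \mathsf R_{j,k+1}\phi_{j-1,k}\ \mapsto\ \mathsf R_{j-1,k+1}\phi_{j-1,k}.$$

Step (d) then gives $\mathsf R_{0,k+1}\phi_{0,k+1}$. Step 3 removes $\mathsf R_{0,N}$. ∎

**Lemma 5.3.** *Let $j'\ge j$ and $k'\ge k$. Apart from a component of norm $n^{-40}$, every particle in $\mathsf R_{j',k'}\phi_{j,k}$ lies in $A_{R',C'}\times B_{R,C}$, where $R'\times C'$ and $R\times C$ are the nodes of levels $(j',k')$ and $(j,k)$ that contain it.*

*Proof.* Consider any node whose level is coordinatewise at least $(j,k)$. Its shape has the same distribution in $\phi_{j,k}$ as in $\phi_{\rm in}$. Indeed, each column program in $\phi_{j,k}$ acts on a block that either misses the node, or contains all its rows and lies within its columns. In the second case its rotations act on the node as column rotations, and these commute with the shape.

Now follow the product defining $\phi_{j,k}$. By induction, each compressor acts on a node whose particles lie in its input columns. By the previous paragraph and Lemma 3.3, the height is at most the compressor's parameter. So the particles end in its output columns. Each such step discards a component of norm at most $2n^{-50}$.

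Column programs do not move particles between rows, so in $\phi_{j,k}$ they all lie in original rows. Repeat the induction along $\mathsf R_{j',k'}$, starting from the deepest level. Packing succeeds because its node has fewer than $L$ particles. Earlier factors act on a later node as row programs, so they preserve its shape, and its compressor succeeds too.

These factors move a particle only within its column and within a row interval of depth at least $j$. The conclusion about columns therefore survives. There are at most $n^2$ nodes, so the discarded components have total norm at most $n^{-40}$. ∎

### 5.2 Proof of Theorem 5.1

We implement Algorithm 2 as a mode circuit. In step 1, the register of each packing is simply an input copy. We need only create one particle in a fixed mode for each copy.

**Compressors.** By (P3), we can run each row compressor on just the columns that Lemma 5.3 allows to be occupied, and each column compressor on just the allowed rows. For a program on $R\times C$, the states in Lemma 5.2 give the following windows.

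| Step | Row compressor runs on columns | Column compressor runs on rows |
|---|---|---|
| 2(a) | $B_{R,C}$ | $A_{R,C}$ |
| 2(b), 2(c) | $B_{R,C_0}\cup B_{R,C_1}$ | $A_{R,C^+}$ |
| 2(d) | none | $A_{R,C}$ |
| 3 | $B$ | none |

Each restriction changes its action on the ideal state by at most $2n^{-40}$.

**Repacking.** Fix a node $R\times C$ of level $(k,k+1)$. By Lemma 3.3 and the proof of Lemma 5.3, apart from negligible error, each of $R\times C_0$, $R\times C_1$, $R_0\times C$ and $R_1\times C$ holds fewer than $L$ particles in $\phi_{k,k}$. An occupation basis state of the node is then a multiset of fewer than $2L$ pairs. Each pair consists of an original row and a column of $B_{R,C_0}\cup B_{R,C_1}$.

The old and new packings are two injective encodings of this multiset, and neither introduces a phase. Each uses a few lists and the occupations of a fixed set of polylogarithmically many modes. Each is computable from the other in polylogarithmic time.

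We transfer the occupations to qubits, compute the new encoding, use it to erase the old one, and transfer the new occupations to modes. This implements repacking on the good subspace at polylogarithmic cost. Summed over the circuit, all errors are below $n^{-10}$.

**Cost.** In step 2, the window of a program at level $(j,k)$ has $\widetilde O(\ell_{j,k})$ lines, by (10). The level has $n2^{j-k}$ nodes, and each is used a constant number of times. Its cost is

$$\widetilde O\big(n2^{j-k}\,\ell_{j,k}^2\,\ell_{j,k}^{\tau-2}\big)=\widetilde O(nr^{\tau-2}).$$

In step 3, level $(j,N)$ costs $\widetilde O(2^j\,r\,\ell_{j,N}^{\tau-1})=\widetilde O(dr^{\tau-1})$, which is no larger because $n\ge rd$. There are $O(\log^2n)$ levels, and the nodes of one level run in parallel. ∎

## 6 Full algorithm

A *heterodyne measurement* mixes a mode with an empty mode by a Hadamard rotation. It then measures the position of one output and the momentum of the other, giving a complex number $z$. We use two standard properties. Unitarily mixing the modes beforehand transforms the vector of outcomes by the same unitary. On a mode with $m$ particles, $z$ has uniform phase and $|z|^2$ has the $\mathrm{Gamma}(m+1)$ distribution.

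> **Algorithm 3: Tomography**
>
> 1. Let $n$ be the least power of two that is at least $rd/\epsilon^2$. Apply $H\Sigma$ to each copy, where $H$ is the Hadamard transform and $\Sigma$ is one diagonal matrix of $2(D+7)$-wise independent random signs.
> 2. Run the circuit of Theorem 5.1.
> 3. Apply Theorem 4.1 to the columns $B$, with $\ell=r$. Keep the first $b=64ri$ columns, where $i$ is the least integer with $2\theta^i\le\epsilon^2$.
> 4. Heterodyne the kept modes to get $Z\in\mathbb C^{d\times b}$. Output $W=\Sigma HZ/\|Z\|_F$.

**Theorem 6.1.** *Fix $\tau>\omega$. For $1\le r\le d$ and $0<\epsilon<1/2$, there is a circuit on $O(rd/\epsilon^2)$ copies, with $\widetilde O(r^{\tau-1}d/\epsilon^2)$ gates and polylogarithmic depth, with the following property. For every $\rho$ of rank at most $r$, it outputs a matrix $W$ with $d$ rows and $O(r\log(1/\epsilon))$ columns such that $\|WW^\dagger-\rho\|_1\le\epsilon$ with probability at least $0.9$.*

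For $r=d$, the matrix $WW^\dagger$ can be written out within the same bounds.

*Proof.* We may assume that $\epsilon$ is below a small constant. We prove error $O(\epsilon)$ and then rescale $\epsilon$.

Put $q=D+7$. Khintchine's inequality and convexity bound the $q$th moment of each diagonal entry of $H\Sigma\rho\Sigma H$ by $(q/d)^q$. By Markov's inequality, this state is flat except with probability $d2^{-q}<0.01$. The signs come from a random polynomial over $\mathbb F_d$ and cost polylogarithmically many gates per copy. Step 4 undoes the change of basis, so assume from now on that $\rho$ is flat.

Suppose that step 2 prepares $\mathsf C\phi_{\rm in}$ exactly. The whole array has height at most $r$. Hence, after step 3, the discarded columns hold at most $\epsilon^2n+1$ particles in expectation. Only column programs have been applied, so

$$\langle\Gamma(g)\rangle=\operatorname{tr}(\rho g)^n\qquad\text{for all }g\in U(d).\tag{11}$$

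For the analysis only, replace the discarded columns by $r$ columns. To do so, measure their shape $\lambda$, which has height at most $r$, and replace the column factor in Fact 3.1 by a fixed vector of $V_\lambda^{[r]}$. This preserves (11), the number of discarded particles and the law of $Z$. Heterodyning these $r$ columns gives a matrix $Z'$ with

$$\mathbb E\|Z'\|_F^2\le\epsilon^2n+1+dr.$$

Let $\widetilde Z=[Z\ \ Z']$. The law of $\widetilde Z\widetilde Z^\dagger$ is unchanged if we first apply a Haar-random column rotation. By Fact 3.1, the state after this rotation is determined by (11). We may therefore compute the law in any state that satisfies (11).

Choose the state with $n$ particles in the single mode $\Psi\in\mathbb C^{d\times(b+r)}$, where $\Psi\Psi^\dagger=\rho$. Then $\widetilde Z=z\Psi+G$. Here $|z|^2\sim\mathrm{Gamma}(n+1)$, and $G$ is an independent standard complex Gaussian on the orthogonal complement of $\Psi$.

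Let $Q$ be a projector of rank at most $r$ with $\Psi Q=\Psi$. Then $\|\Psi G^\dagger\|_1\le\|GQ\|_F$, whose square has mean at most $dr$. Since $ZZ^\dagger=\widetilde Z\widetilde Z^\dagger-Z'Z'^\dagger$, we obtain

$$\mathbb E\|ZZ^\dagger-n\rho\|_1\le\sqrt{n+2}+2\sqrt{(n+1)dr}+d(b+r)+(\epsilon^2n+1+dr).$$

This is $O(\epsilon n)$, because $dr\le\epsilon^2n$ and $b=O(r\log(1/\epsilon))$. Normalizing by $\|Z\|_F^2$ instead of $n$ at most doubles the error. Markov's inequality now gives error $O(\epsilon)$ with probability $0.95$.

The approximations in Theorem 5.1 and Lemma 3.6 cost only $O(1/n)$ in probability and accuracy. The gate and depth bounds follow from these two results and Theorem 4.1. ∎

### 6.1 Nearly linear size at high accuracy

At high accuracy, a single weakly coupled pointer matrix suffices.

**Theorem 6.2.** *If $\epsilon\le d^{-1/2}$, there is a circuit on $O(d^2/\epsilon^2)$ copies, with $\widetilde O(d^2/\epsilon^2)$ gates and polylogarithmic depth, that learns every $\rho$ to trace norm error $\epsilon$ with probability at least $0.9$.*

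*Proof.* Let $n$ be a large constant times $d^2/\epsilon^2$, so that $n\ge d^3$. Take $d^2$ pointers, scaled so that $\operatorname{Var}x_\alpha=d/n$ and $\operatorname{Var}p_\alpha=n/(4d)$. Apply $e^{iX}$ to every copy, measure $P$, and set $\hat\rho=P/n$.

Put $\bar\rho=\int_0^1e^{iuX}\rho e^{-iuX}du$. For fixed $X$, the integral in (8) is a sum of $n$ independent observables. Each has mean $\operatorname{tr}(T_\alpha\bar\rho)$ and second moment at most $\operatorname{tr}(T_\alpha^2\bar\rho)$. Therefore

$$\mathbb E\big(\operatorname{tr}T_\alpha(\hat\rho-\rho)\big)^2\le\frac1{2dn}+\frac2n\,\mathbb E\operatorname{tr}(T_\alpha^2\bar\rho)+2\,\mathbb E\big(\operatorname{tr}T_\alpha(\bar\rho-\rho)\big)^2.\tag{12}$$

The procedure does not depend on the choice of $\{T_\alpha\}$. Use the standard Hermitian basis associated with an eigenbasis of $\rho$, whose eigenvalues we call $\rho_i$. Define

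$$\|M\|_*^2=\sum_{i,j}\frac{|M_{ij}|^2}{\rho_i+\rho_j+2/d}.$$

Cauchy–Schwarz against a unitary matrix gives $\|M\|_1\le2\|M\|_*$. All the weights are at most $d/2$, and $\sum T_\alpha^2=dI$. So (12) yields

$$\mathbb E\|\hat\rho-\rho\|_*^2\le O(d^2/n)+2\,\mathbb E\|\bar\rho-\rho\|_*^2 .$$

Write $\bar\rho-\rho=\frac i2[X,\rho]+\mathcal E$, where $\|\mathcal E\|_F\le\|X\|^2$. Then

$$\mathbb E\|[X,\rho]\|_*^2\le\frac dn\sum_{i,j}(\rho_i+\rho_j)=\frac{2d^2}n,\qquad\mathbb E\|\mathcal E\|_*^2\le d\,\mathbb E\|X\|^4=O\Big(\frac{d^5}{n^2}\Big).$$

As $n\ge d^3$, we get $\mathbb E\|\hat\rho-\rho\|_1=O(d/\sqrt n)$, and Markov's inequality gives the accuracy. If a density matrix is wanted, take the normalized positive part. This loses a constant factor and costs $\widetilde O(d^3)\le\widetilde O(n)$ gates.

It remains to apply $e^{iX}$. Except with probability $n^{-10}$, every entry of $X$ has magnitude at most $\beta=O(\sqrt{d\log n/n})$. Hamiltonian simulation [BCK15] applies $e^{iX}$ coherently, to inverse-polynomial error, with $\widetilde O(1+d\beta)=\widetilde O(1)$ gates and queries to entries of $X$.

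Run the $n$ simulations in lockstep, and serve each round of queries from the pointer registers using Fact 3.7. This costs $\widetilde O(n+d^2)$ gates. The discretization in Lemma 3.6 still applies, since $(e^{iX})^{\otimes n}$ is $\mathrm{poly}(n)$-Lipschitz in $X$. ∎

## 7 Proof of lower bound

**Theorem 7.1.** *Fix $\epsilon>0$. Suppose a circuit with $T$ gates outputs, for every $2d$-dimensional state, a matrix within $\epsilon$ of it in trace norm with probability $0.9$. Then there is a quantum circuit with $\widetilde O(T+d^2)$ gates that takes $d\times d$ matrices $M,M'$ with $O(\log d)$-bit entries and, with probability $0.8$, outputs $Y$ such that*

$$\|Y-MM'\|_1\le2\epsilon\,\|M\|_F\|M'\|_F .$$

For unitary inputs the right side equals $2\epsilon\|MM'\|_1$.

*Proof.* We may assume that $T\le d^3$ and that both matrices are nonzero. Set

$$\Psi=\frac1{\sqrt2}\begin{pmatrix}M/\|M\|_F\\ M'^\dagger/\|M'\|_F\end{pmatrix},\qquad\rho=\Psi\Psi^\dagger .$$

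The upper right block of $\rho$ is $MM'/(2\|M\|_F\|M'\|_F)$. Moreover, $\rho$ is a marginal of the pure state $\sum\Psi_{ij}|i\rangle|j\rangle$.

Compute the phases of the entries of $\Psi$, and the binary tree of partial sums of their squared magnitudes, with $\widetilde O(d^2)$ gates. Given this table, [GR02] prepares one copy to inverse-polynomial error with $O(\log d)$ lookups and polylogarithmically many other gates. The tomography circuit touches $O(T)$ copies. By Fact 3.7, we can prepare all of them with $\widetilde O(T+d^2)$ gates.

Run the tomography circuit and take the Hermitian part of its output. An off-diagonal block of a Hermitian matrix has at most half its trace norm. Multiplying the upper right block of the estimate by $2\|M\|_F\|M'\|_F$ therefore gives $MM'$ to error $\epsilon\|M\|_F\|M'\|_F$. The factor of two in the statement absorbs rounding. ∎
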